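\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vw}{{\boldsymbol{w}}}
\newcommand{\vv}{{\boldsymbol{v}}}
\newcommand{\vx}{{\boldsymbol{x}}}
\newcommand{\vg}{{\boldsymbol{g}}}
\newcommand{\shi}{\bar{\sigma}^2}
\newcommand{\slo}{\underline{\sigma}^2}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Generalization Bound for Stochastic Gradient Descent in Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
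\maketitle

\begin{abstract}
Stability bounds for non-convex stochastic gradient descent typically ask for stepsizes of order $1/t$.
\citet{ma2026} showed that $H$-homogeneous networks admit expected stepsizes of order $\Omega(t^{(H-4)/2})$.
Their proof couples two random runs, conditions on a burn-in event, and solves a recursion in expectation.
We give a shorter, self-contained proof of their theorem, with the same constants.
It rests on a counting fact: the generalization gap on $n$ samples is at most $1/n$ times the total influence of the individual iterations.
Each influence is bounded deterministically, and the total is bounded by one integral.
The same argument gives a sharper rate, valid for every data-independent order of the examples.
\end{abstract}

\section{Introduction}

Algorithmic stability explains generalization by showing that no single training example has much effect on the trained model \citep{bousquet2002}.
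For stochastic gradient descent (SGD) on a non-convex loss, the basic result of this kind is due to \citet{hardt2016}, and it needs the stepsize to decay like $1/t$.

\citet{ma2026} found that homogeneity permits a slower decay.
Only the direction of the weights matters for classification, and label noise makes their norm shrink.
A stepsize of order $1/t$ for the direction therefore corresponds to a much larger stepsize for the weights.
Most of the work in their proof goes into the stability of the direction.
They (a) derive a recursion for the expected distance between two coupled random runs;
(b) carry it through the normalization with a lemma on ratios of weight norms and a lemma of plane geometry;
and (c) invoke the burn-in lemma of \citet{hardt2016}, solve the recursion conditionally on the runs agreeing until a time $t_0$, and tune $t_0$ within an admissible range.

In this paper, we prove their main theorem by changing the example used in \emph{one iteration}, instead of changing one example throughout training.
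The stability estimate then contains no probability at all.

\subsection{Our Results in More Detail}

We keep the setting, assumptions and stepsizes of \citet{ma2026}.
Theorem~\ref{thm:main} shows that these stepsizes satisfy $\bE\eta_t=\Omega(t^{(H-4)/2})$ and that, after $T$ iterations on $n$ samples,
\[
\bE\big[\cL^s(\vw_T)-\hat\cL^s(\vw_T)\big]\le [Lm_2]^{\frac1{m_1+1}}\Big[1+\frac1{m_1}\Big]\frac{T^{\frac{m_1}{m_1+1}}}{n},
\]
with their constants $m_1$ and $m_2$.
No stability result is quoted in the proof.

\textbf{Proof Key Insights.}
Let $b_t$ be the largest change in the final loss that can be caused by changing the example in iteration $t$ alone.
Replacing a training example costs at most the sum of $b_t$ over the iterations that use it.
Every iteration uses exactly one of the $n$ examples, so the generalization gap is at most $\frac1n\sum_t b_t$.
To bound $b_t$, we follow a single perturbation through a fixed sequence of maps, which amplifies it by at most a power of $T/t$.
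Early iterations need no burn-in event, since $b_t$ never exceeds the range of the loss.

\textbf{Further Consequences.}
\emph{First}, the bound on the gap does not use the distribution of the sampled indices, so it also covers cyclic and shuffled passes.
\emph{Second}, it gives a better rate in $T$ and in the non-smoothness parameter (Corollary~\ref{cor:order}).
\emph{Third}, it accounts for the range of the loss, which the original argument takes to be at most one.

\subsection{Related Works}

\begin{table}[t]
\caption{Stability arguments for non-convex SGD.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lcccc}
\toprule
& Perturbation & Distance estimate & Burn-in event & Order\\
\midrule
\citet{hardt2016} & one example & in expectation & Yes & random\\
\citet{nikolakakis2023} & one example & deterministic & No & any\\
\citet{ma2026} & one example & in expectation & Yes & random\\
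\midrule
This Paper & one iteration & deterministic & No & any\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Algorithmic Stability under Non-convex Training.}
The resampling identity that links stability to generalization is classical \citep{bousquet2002}.
The idea of paying the full range of the loss for an early perturbation comes from \citet{hardt2016}, where it takes the form of the burn-in event.
Stability under approximate smoothness was studied by \citet{xiao2022}.

Closest to our method is the work of \citet{nikolakakis2023}.
They observe that averaging over the replaced example counts each update once, whatever the order of the examples; \citet{elmecker2026} use the same count for convex losses.
\citet{nikolakakis2023} apply it to distances between parameters and obtain the rate $T^{c\beta}/n$ for $\beta$-smooth losses and stepsizes $c/t$ with $c\beta<1$.
In the present problem the corresponding exponent exceeds one, so a rate of that form is not enough.
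We apply the count to losses, one iteration at a time, which lets us cap every term and gives a sublinear rate.
Treating the copies of an example one at a time is a standard hybrid argument, familiar from the stability of bagging \citep{elisseeff2005}.
Table~\ref{tab:comparison} lists the differences.

\textbf{Homogeneous Neural Networks.}
Separating the norm of the weights from their direction is standard for homogeneous networks \citep{lyu2020}, and \citet{paquin2023} study the stability of the direction.
The theorem and the stepsizes below are due to \citet{ma2026}, whose proof is the only earlier one we know.
Our lower bound on $\bE\eta_t$ is a shortened form of their argument by norm decay and Jensen's inequality.
The new part is the proof of the bound on the gap.
To handle the normalization we use the identity behind the inequality of \citet{dunkl1964}.

\section{Homogeneity}

\textbf{Distributions, Datasets and Algorithms.}
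The dataset $S=(z_1,\dots,z_n)$ consists of independent draws $z=(X,Y)$ from a distribution $\cP$, with $Y\in\{-1,1\}$.
A network $\Phi$ has loss $\ell(\vw;z)=\max\{-Y\Phi(\vw;X),0\}$.
Write $\cL(\vw)=\bE_{z\sim\cP}\,\ell(\vw;z)$ and $\hat\cL(\vw)=\frac1n\sum_i\ell(\vw;z_i)$, and let $\cL^s(\vw)$ and $\hat\cL^s(\vw)$ be their values at $\vw/\|\vw\|$.
The optimal population loss $\slo=\min_{\|\vv\|=1}\cL(\vv)$ is assumed positive.

SGD starts from a point $\vw_0$ independent of $S$, with $\bE\|\vw_0\|^2\le R^2$ for a constant $R$.
For $t\in[T]=\{1,\dots,T\}$ it draws an independent uniform index $i_t\in[n]$ and sets
\[
\vw_t=\vw_{t-1}-\eta_t\nabla\ell(\vw_{t-1};z_{i_t}),\qquad \vv_t=\vw_t/\|\vw_t\|.
\]
As in \citet{ma2026}, the iterates are taken to be nonzero, so that $\vv_t$ is defined.
Unless stated otherwise, expectations are over both the dataset and the algorithm.
We bound
\[
G=\big|\bE[\cL^s(\vw_T)-\hat\cL^s(\vw_T)]\big|=\big|\bE[\cL(\vv_T)-\hat\cL(\vv_T)]\big|.
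\]

\textbf{Homogeneity.}
The network is \emph{$H$-homogeneous} if $\Phi(c\vw;X)=c^H\Phi(\vw;X)$ for all $c>0$.
Then $\ell(c\vw;z)=c^H\ell(\vw;z)$, and differentiating in $\vw$ and in $c$ gives
\begin{equation}\label{eq:euler}
\nabla\ell(c\vw;z)=c^{H-1}\nabla\ell(\vw;z),\qquad \langle\vw,\nabla\ell(\vw;z)\rangle=H\ell(\vw;z).
\end{equation}
We use the usual convention for ReLU-type losses, which is implicit in \citet{ma2026}: the loss is locally Lipschitz, and at a kink $\nabla\ell$ is a fixed choice satisfying \eqref{eq:euler}.

\textbf{Stepsizes.}
Given $c_2\ge1$ and an offset $U\ge0$, let
\begin{equation}\label{eq:stepsize}
\eta_t=\frac{\tilde\eta_t}{\|\vw_{t-1}\|^{H-2}},\qquad \tilde\eta_t=\frac{a}{t+U},\qquad a=\frac{2c_2}{H\slo}.
\end{equation}
We number the iterations from one.
In this numbering, \citet{ma2026} work with $U=0$ and $U=1$, and also allow larger offsets.
Put $\Pi(\vx)=\vx/\|\vx\|$, and let $\Pi(0)$ be any fixed unit vector.
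By \eqref{eq:euler},
\begin{equation}\label{eq:sphere}
\vw_t=\|\vw_{t-1}\|\,\vx_t\quad\text{and}\quad \vv_t=\Pi(\vx_t),\qquad\text{where }\ \vx_t=\vv_{t-1}-\tilde\eta_t\nabla\ell(\vv_{t-1};z_{i_t}).
\end{equation}
The recursion for $\vv_t$ does not involve the norm.
It can be run from any unit vector on any sequence of $T$ examples.

\begin{definition}[Influence of an iteration]
For $t\in[T]$, let $b_t$ be the supremum of $|\ell(\vv_T;z)-\ell(\vv_T';z)|$ over all examples $z$ and all pairs of runs $(\vv_k)$, $(\vv_k')$ that have the same starting point and use the same example in every iteration other than $t$.
\end{definition}

\section{Generalization Under Homogeneity}

Section~\ref{sec:assumptions} recalls the two assumptions of \citet{ma2026}, and Section~\ref{sec:main} states their theorem in an explicit form.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Loss Bound]\label{ass:loss}
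We have $\ell(\vv;z)\le\shi$ for every unit vector $\vv$ and every example $z$.
Along the training trajectory, $\hat\cL(\vv_t)\ge\slo/2$ for $0\le t\le T$.
\end{assumption}

\begin{assumption}[Lipschitz, Approximately Smooth]\label{ass:smooth}
For every example $z$ there is a $\beta$-smooth function $\bar\ell(\cdot;z)$ such that every unit vector $\vv$ satisfies
$\|\nabla\ell(\vv;z)\|\le L$ and $\|\nabla\ell(\vv;z)-\nabla\bar\ell(\vv;z)\|\le\gamma$.
\end{assumption}

Throughout, $H>2$.
By \eqref{eq:euler}, the bound $\|\nabla\ell\|\le L$ extends to the unit ball, which is convex.
Thus any unit vectors $\vv,\vv'$ satisfy
\begin{equation}\label{eq:regular}
|\ell(\vv;z)-\ell(\vv';z)|\le L\|\vv-\vv'\|,\qquad
\|\nabla\ell(\vv;z)-\nabla\ell(\vv';z)\|\le\beta\|\vv-\vv'\|+2\gamma.
\end{equation}

\subsection{Generalization Under Homogeneity}\label{sec:main}

The constants of \citet{ma2026} are
\[
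m_1=\frac{4c_2}{\slo}\Big[\shi+\frac\beta H\Big]=2a(H\shi+\beta),\qquad
m_2=\frac{8c_2}{H\slo}[L+\gamma n]=4a(L+\gamma n).
\]
We also put $m=\frac34m_1$ and $T_*=8aL^2(\shi)^{3(m_1+1)}$.
Neither depends on $T$, $n$ or $\gamma$.
Since $\slo\le\shi$ and $c_2\ge1$, we have $m\ge3$.

\begin{theorem}[Generalization Under Homogeneity]\label{thm:main}
Let $\Phi$ be $H$-homogeneous with $H>2$.
Run $T\ge1$ iterations of SGD with the stepsizes \eqref{eq:stepsize}, and let Assumptions~\ref{ass:loss} and~\ref{ass:smooth} hold.
Then $\bE\eta_t\ge Ct^{\frac{H-4}2}$ for all $t\in[T]$, where $C>0$ does not depend on $t$, $T$, $n$ or $\gamma$.
Moreover,
\begin{equation}\label{eq:main}
G\le[Lm_2]^{\frac1{m_1+1}}\Big[1+\frac1{m_1}\Big]\frac{T^{\frac{m_1}{m_1+1}}}{n}
\end{equation}
holds in each of the following cases:
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $\shi\le1$;
\item $T\ge T_*$ and $\gamma\le(L/T_*)\,T/n$;
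\item $T<T_*$ and $U\ge T_*^3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{Remark: Relation to the Original Statement.}
Theorem~1 of \citet{ma2026} assumes $\gamma=o(T/n)$.
It asserts that infinitely many stepsizes with $\bE\eta_t=\Omega(t^{(H-4)/2})$ satisfy \eqref{eq:main}, without the absolute value in $G$.
Their hypothesis gives the inequality on $\gamma$ in (b), because $L/T_*$ is a constant.
By (b) and (c), every offset $U\ge T_*^3$ then works, whatever the values of $T$ and $\shi$.
So Theorem~\ref{thm:main} contains their statement.
In cases (a) and (b), all offsets $U\ge0$ work.

\textbf{Remark: The Scale of the Loss.}
The burn-in lemma of \citet{hardt2016} has a term $(t_0/n)\sup\ell$, which \citet{ma2026} use as $t_0/n$.
Their argument therefore yields the stated constants in case (a).
Cases (b) and (c) supply the theorem for larger losses, where some condition on $T$ or $U$ is needed.
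Indeed, multiplying $\Phi$ by $\lambda>0$ leaves the iterates, $m_1$ and $m_2$ unchanged.
It multiplies $G$ by $\lambda$, but the right side of \eqref{eq:main} only by $\lambda^{1/(m_1+1)}$.
With $T$ and $U$ fixed, any instance with $G>0$ thus violates \eqref{eq:main} for large $\lambda$.

\section{Generalization Beyond Random Sampling}

If we do not try to match the constants in \eqref{eq:main}, the same estimates give the following.

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:main}, let $(i_1,\dots,i_T)$ be any index sequence such that $(\vw_0,i_1,\dots,i_T)$ is independent of $S$.
For all $T$, $U$, $\gamma$ and $\shi$,
\[
G\le\big[\shi+aL(L+1)\big]\,\frac{\max\{T^{\frac m{m+1}},\ \gamma^{\frac1m}T\}}{n}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:order}.

\textbf{Remark: Comparison of Bounds.}
Let $\tilde\gamma=\max\{\gamma,1/n\}$.
The right side of \eqref{eq:main} tends to zero when $T=o(n/\tilde\gamma^{1/m_1})$.
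The bound in Corollary~\ref{cor:order} does so when $T=o(n/\tilde\gamma^{1/m})$.
Since $m<m_1$, this allows more passes over the data as $\tilde\gamma\to0$.

\section{Conclusion}

The generalization bound of \citet{ma2026} follows from two facts about single iterations.
The gap is at most their total influence divided by $n$, and a perturbation made at time $t$ grows by at most a power of $T/t$.
Uniform sampling and the lower bound on the training loss play no part in either fact.
They are needed only to show that the stepsizes are large.

\clearpage
\appendix

\section{Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:stepsize} proves the claim on the stepsizes.
Lemma~\ref{lem:count} reduces the gap to the influences, and Lemma~\ref{lem:influence} bounds them.
All three are stated under the hypotheses of Theorem~\ref{thm:main}, and none uses (a), (b) or (c).

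\subsubsection{Stepsize}

\begin{lemma}\label{lem:stepsize}
Let $K=R(1+U)e^{a^2L^2}$ and $C=aK^{2-H}/(1+U)$.
Then $\bE\eta_t\ge Ct^{H-3}\ge Ct^{\frac{H-4}2}$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:euler} and \eqref{eq:sphere}, averaging over $i_k$ alone gives
\[
\bE_{i_k}\frac{\|\vw_k\|^2}{\|\vw_{k-1}\|^2}
\le1-2H\tilde\eta_k\hat\cL(\vv_{k-1})+L^2\tilde\eta_k^2
\le\exp\Big(-\frac2{k+U}+\frac{a^2L^2}{k^2}\Big),
\]
where we used $\hat\cL(\vv_{k-1})\ge\slo/2$ and $aH\slo=2c_2\ge2$.
Since $\sum_{k<t}\frac1{k+U}\ge\log\frac{t+U}{1+U}$ and $\sum_kk^{-2}\le2$, we get $\bE\|\vw_{t-1}\|^2\le K^2/(t+U)^2$.
Jensen's inequality for the convex function $y\mapsto y^{-(H-2)/2}$ now yields
\[
\bE\eta_t\ge\frac a{t+U}\Big(\frac{t+U}K\Big)^{H-2}\ge\frac a{(1+U)t}\Big(\frac tK\Big)^{H-2}=Ct^{H-3}.
\]
Finally, $H-3\ge(H-4)/2$ because $H>2$.
\end{proof}

\subsubsection{Generalization Gap}

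\begin{lemma}[Counting]\label{lem:count}
$nG\le\sum_{t=1}^Tb_t$.
\end{lemma}

\begin{proof}
We may fix $\vw_0$ and $i_1,\dots,i_T$, since they are independent of $S$.
Let $\vv_T^{(i)}$ be the output when $z_i$ is replaced by an independent copy.
It has the same law as $\vv_T$ and is independent of $z_i$, so $\bE\cL(\vv_T)=\bE\ell(\vv_T^{(i)};z_i)$.
We can pass from one run to the other by changing, one at a time, the iterations $t$ with $i_t=i$.
Hence
\[
nG=\Big|\sum_{i=1}^n\bE\big[\ell(\vv_T^{(i)};z_i)-\ell(\vv_T;z_i)\big]\Big|
\le\sum_{i=1}^n\ \sum_{t:\,i_t=i}b_t=\sum_{t=1}^Tb_t.\qedhere
\]
\end{proof}

\begin{lemma}[Influence]\label{lem:influence}
For all $t\in[T]$,
\[
b_t\le\min\{\shi,f(t)\},\qquad\text{where }\ f(t)=3aL\Big(\frac Lt+\frac\gamma m\Big)\Big(\frac Tt\Big)^m.
\]
\end{lemma}

\begin{proof}
Let $h=\min\{L,H\shi\}$.
By \eqref{eq:euler}, every unit vector $\vv$ satisfies $0\le H\ell(\vv;z)=\langle\vv,\nabla\ell(\vv;z)\rangle\le h$.
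In particular, $b_t\le\min\{\shi,L\}$.
If $t<3aL$, then $f(t)>L$ and we are done.

Let $t\ge3aL$, take two runs that differ only in the example of iteration $t$, and put $d_k=\|\vv_k-\vv_k'\|$.
Fix $k\ge t$, and let $\vg,\vg'$ be the gradients that the two runs use in iteration $k$.
With $r=1-\tilde\eta_kh\ge2/3$, we have $\|\vx_k\|\ge\langle\vv_{k-1},\vx_k\rangle\ge r$, and likewise $\|\vx_k'\|\ge r$.
Expanding the squares shows that
\[
\|\vx_k-\vx_k'\|^2=\big(\|\vx_k\|-\|\vx_k'\|\big)^2+\|\vx_k\|\,\|\vx_k'\|\,d_k^2\ \ge\ r^2d_k^2.
\]
Since $1/r=1+\tilde\eta_kh/r$ and $\tilde\eta_k/r\le3a/(2k)$, it follows that
\[
d_k\le\frac{d_{k-1}+\tilde\eta_k\|\vg-\vg'\|}{r}\le d_{k-1}+\frac{3a}{2k}\big(hd_{k-1}+\|\vg-\vg'\|\big).
\]
For $k=t$ we have $d_{t-1}=0$ and $\|\vg-\vg'\|\le2L$, so $d_t\le3aL/t$.
For $k>t$ the runs use the same example, so $\|\vg-\vg'\|\le\beta d_{k-1}+2\gamma$ by \eqref{eq:regular}.
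As $\frac{3a}2(h+\beta)\le m$, this gives
\[
d_k+\frac{3a\gamma}m\le\Big(1+\frac mk\Big)\Big(d_{k-1}+\frac{3a\gamma}m\Big).
\]
Now $\prod_{k=t+1}^T(1+m/k)\le\exp\big(m\sum_{k=t+1}^T1/k\big)\le(T/t)^m$.
Therefore $Ld_T\le f(t)$, and \eqref{eq:regular} gives $b_t\le f(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove \eqref{eq:main}.
With $s_0=(Lm_2T^{m_1})^{1/(m_1+1)}$, it reads $nG\le(1+1/m_1)s_0$.
The function $f$ is decreasing, so Lemmas~\ref{lem:count} and~\ref{lem:influence} give, for every real $s>0$,
\begin{equation}\label{eq:integral}
nG\le\int_0^s\shi\,dt+\int_s^\infty f(t)\,dt
=\shi s+\frac{4aL}{m_1}\Big(L+\frac{\gamma s}{m-1}\Big)\Big(\frac Ts\Big)^m.
\end{equation}

\emph{Cases (a) and (b).}
Let $M=\max\{1,\shi\}$ and $s=s_0/M$.
We have $G\le M$ because the loss is bounded, and $nG\le MT$ by Lemma~\ref{lem:count}.
So if $s\ge\min\{n,T\}$, then $nG\le Ms=s_0$.

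Suppose that $s<\min\{n,T\}$.
Then $M^3\le T/s_0$.
For $M=1$ this follows from $s_0=s<T$.
For $M>1$ it is equivalent to $M^{3(m_1+1)}Lm_2\le T$, which holds by (b) because the left side equals $\frac12T_*(1+\gamma n/L)$.
Hence $(T/s)^m=(MT/s_0)^{3m_1/4}\le(T/s_0)^{m_1}$.
Using $s/(m-1)\le n$ in \eqref{eq:integral}, we conclude that
\[
nG\le s_0+\frac{Lm_2}{m_1}\Big(\frac T{s_0}\Big)^{m_1}=\Big(1+\frac1{m_1}\Big)s_0.
\]

\emph{Case (c).}
By (a) we may assume $\shi>1$, so $T_*\ge\max\{1,4aL^2\}$.
Since $\vv_k$ is a nearest unit vector to $\vx_k$, every run has $\|\vv_k-\vv_{k-1}\|\le2\|\vx_k-\vv_{k-1}\|\le2aL/U$.
Thus $b_t\le4aL^2T/U$, and Lemma~\ref{lem:count} gives
\[
nG\le\frac{4aL^2T^2}{U}\le\frac{4aL^2}{T_*}\le\min\{4aL^2,1\}\le\min\{Lm_2,T\}\le s_0.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:order}}\label{app:order}

\begin{proof}
Lemmas~\ref{lem:count} and~\ref{lem:influence} do not use the distribution of the indices, so \eqref{eq:integral} still holds.
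Take $s=\max\{T^{m/(m+1)},\gamma^{1/m}T\}$.
Then $(T/s)^m\le s$ and $\gamma(T/s)^m\le1$.
Since $m_1\ge4$ and $m\ge3$, inequality \eqref{eq:integral} gives $nG\le[\shi+aL(L+1)]\,s$.
\end{proof}

\end{document}
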